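\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{observation}{Observation}

\newcommand{\Mod}[1]{\llbracket #1\rrbracket}
\newcommand{\Beh}{\mathrm{Beh}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\REC}{\mathsf{REC}}
\newcommand{\ALL}{\mathsf{ALL}}
\newcommand{\zero}{\mathrm{zero}}
\newcommand{\lex}{\mathrm{lex}}
\newcommand{\nat}{\mathrm{nat}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}

\title{Iteration Postulates, Computationally:\\
A Trichotomy and Its Limits over Finite Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

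\begin{document}
\maketitle

\begin{abstract}
Sauerwald and Beierle showed that iterated belief revision is Turing complete under the Darwiche-Pearl postulates, and proposed to restrict this power by further postulates. We determine which restrictions are possible for two broad formats of postulates, over a fixed finite signature with consistent, syntax-independent inputs. The power of a set of postulates is the class of languages that reduce in polynomial time to the behaviour of some agent obeying it. A finite satisfiable set of postulates about beliefs, even in monadic second-order logic, has power $\PT$, $\Ppoly$ or all languages, and the case is decidable. It excludes non-computable agents only if all its agents are finite automata. The gap disappears when postulates may assert the equivalence of epistemic states. For at least two variables, we characterise exactly the powers of finite sets of such first-order postulates. They include $\mathsf{PSPACE}$ and the class of decidable languages. We also show, for at least two variables, that Darwiche and Pearl's own operator is finitely axiomatisable in the second format, while every finite set of postulates in the first format that it satisfies has unlimited power.
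\end{abstract}

\section{Introduction}

The theory of belief change describes rational agents by postulates. Each set of postulates admits a class of agents, and so it determines what these agents can compute. The complexity of particular iterated operators has been studied by \citet{Lib97} and \citet{SKLM20}. \citet{SB22} showed that any Turing machine can be built into an operator satisfying the postulates of \citet{DP97}. They noted that this is too much power for some purposes, such as modelling humans, and left open how it can be restricted by iteration postulates.

In this paper, we solve this problem over a fixed finite signature for two formats of postulates. \emph{Belief postulates}, like those of Darwiche and Pearl, constrain what is believed after sequences of inputs. Finite satisfiable sets of them have only three possible powers (Theorem~\ref{thm:tri}). \emph{State postulates}, like those of \citet{Leh95}, may also say that two sequences lead to equivalent epistemic states. For signatures with at least two variables, we characterise the powers of finite sets of them, and show that each such power is attained within the Darwiche-Pearl framework (Theorem~\ref{thm:spec}). Darwiche and Pearl's own operator separates the two formats (Corollary~\ref{cor:bullet} and Theorem~\ref{thm:bullet}).

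Formal notions of postulate were used by \citet{BN06} and \citet{TY14} to show that certain classes of revision operators cannot be characterised. Our trichotomy refines the theorem of \citet{Niw91} that a regular set of infinite trees either contains only regular trees or has the size of the continuum. The closest relative of Theorem~\ref{thm:spec} is the realisation of effectively closed classes by tilings, up to computable points \citep{JV13}. Here the realisation must be exact up to polynomial time. We also borrow the ideas of specifying computable data by finitely many equations \citep{BT87} and of using counter machines to keep limit configurations simple \citep{ST13}.

\section{Formal Background}

Let $\Sigma$ be a non-empty finite signature with set of worlds $\Omega=\{\omega_1,\dots,\omega_N\}$. We assume throughout that inputs and belief sets are consistent and that the syntax of an input is irrelevant. Both are therefore identified with elements of the finite set $I$ of non-empty subsets of $\Omega$. For a total preorder $\preceq$ on $\Omega$, we write $\prec$ for its strict part and $\min(\alpha,\preceq)$ for the minimal worlds of $\alpha\in I$. The linear order $\omega_1\prec\dots\prec\omega_N$ is denoted by $\preceq_0$.

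Numbers are written in binary. The class $\PT^A$ consists of the languages decidable in polynomial time with oracle $A$, and $\PT^{\CC}=\bigcup_{A\in\CC}\PT^A$ for a class $\CC$ of subsets of $\NN$. As usual, $\Ppoly$ is polynomial time with polynomial advice, $\REC$ is the class of decidable languages, and $\ALL$ is the class of all languages.

We use the standard normal forms of three effective classes. In them, $R^A$ is a relation decided by an oracle machine that halts for every oracle. A class $\CC$ is
\begin{itemize}
\item $\Pi^0_1$ if some oracle machine halts on empty input exactly for the oracles $A\notin\CC$;
\item $\Pi^0_2$ if, for some $R$, we have $A\in\CC$ iff $\forall i\,\exists j\,R^A(i,j)$;
\item $\Sigma^1_1$ if, for some $R$, we have $A\in\CC$ iff there is an infinite sequence $0=n_0,n_1,\dots$ with $R^A(n_i,n_{i+1})$ for all $i$.
\end{itemize}

\section{Iteration Postulates in the Darwiche-Pearl Framework}

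We leave the nature of epistemic states open.

\begin{definition}
An \emph{operator} consists of a non-empty countable set of states, a model set $\Mod{\Psi}\in I$ for each state $\Psi$, and a state $\Psi\alpha$ for each $\Psi$ and $\alpha\in I$. For $w\in I^*$, let $\Psi w$ be the result of applying the letters of $w$ from left to right. The \emph{behaviour} of $\Psi$ is the map $t_\Psi:I^*\to I$ with $t_\Psi(w)=\Mod{\Psi w}$. States are \emph{equivalent}, written $\Psi\equiv\Phi$, if $t_\Psi=t_\Phi$.
\end{definition}

Let $m_\Psi(n)$ be the number of equivalence classes among the states $\Psi w$ with $|w|\le n$. Its logarithm is the memory that the agent needs for $n$ inputs. We call $\Psi$ \emph{finite-state} if $m_\Psi$ is bounded.

An operator is an \emph{AGM operator} \citep{AGM85,DP97} if each state has a total preorder $\preceq_\Psi$ with $\Mod{\Psi}=\min(\Omega,\preceq_\Psi)$ and $\Mod{\Psi\alpha}=\min(\alpha,\preceq_\Psi)$. This preorder can be read from the beliefs, since $\mu\preceq_\Psi\nu$ iff $\mu\in\Mod{\Psi\{\mu,\nu\}}$. A \emph{DP operator} is an AGM operator satisfying:
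\begin{description}
\item[\normalfont(DP1)] if $\beta\subseteq\alpha$, then $\Mod{\Psi\alpha\beta}=\Mod{\Psi\beta}$;
\item[\normalfont(DP2)] if $\beta\cap\alpha=\emptyset$, then $\Mod{\Psi\alpha\beta}=\Mod{\Psi\beta}$;
\item[\normalfont(DP3)] if $\Mod{\Psi\beta}\subseteq\alpha$, then $\Mod{\Psi\alpha\beta}\subseteq\alpha$;
\item[\normalfont(DP4)] if $\Mod{\Psi\beta}\cap\alpha\ne\emptyset$, then $\Mod{\Psi\alpha\beta}\cap\alpha\ne\emptyset$.
\end{description}
By \citet{DP97}, these hold iff revision by $\alpha$ preserves the preorder inside $\alpha$ and inside its complement, and preserves $\mu\prec\nu$ and $\mu\preceq\nu$ for $\mu\in\alpha$, $\nu\notin\alpha$.

We need three DP operators. Lexicographic revision $\lex(\preceq,\alpha)$ moves all of $\alpha$ below its complement \citep{Nay94}. Natural revision $\nat(\preceq,\alpha)$ moves $\min(\alpha,\preceq)$ below all other worlds \citep{Bou96}. Neither changes any other comparison. The states of Darwiche and Pearl's operator $\bullet$ are the \emph{ranking functions}, that is, the maps $\kappa:\Omega\to\NN$ with $\Mod{\kappa}=\kappa^{-1}(0)\neq\emptyset$. With $\kappa(\alpha)=\min_{\omega\in\alpha}\kappa(\omega)$, it is given by
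\[
(\kappa\bullet\alpha)(\omega)=
\begin{cases}\kappa(\omega)-\kappa(\alpha)&\text{if }\omega\in\alpha,\\ \kappa(\omega)+1&\text{otherwise.}\end{cases}
\]

A behaviour is an infinite tree with nodes $I^*$ and labels in $I$. Monadic second-order logic (MSO) describes such trees using the successor functions, the labels, and quantifiers over nodes and sets of nodes.

\begin{definition}
A postulate is a first-order sentence whose variables range over states.
\begin{itemize}
\item In a \emph{belief postulate}, the atomic formulas have the form ``$t_\Psi$ satisfies $\theta$'' for MSO sentences $\theta$. A special case is $\Mod{\Psi u}=M$ for fixed $u\in I^*$ and $M\in I$.
\item In a \emph{state postulate}, the atomic formulas are $\Mod{\Psi u}=M$ and $\Psi u\equiv\Phi v$ for fixed $u,v,M$. It is \emph{universal} if it is in prenex form with only universal quantifiers. It is \emph{positive} if it is universal and $\equiv$ is never negated in its negation normal form.
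\end{itemize}
\end{definition}

Quantifiers over inputs and worlds abbreviate finite conjunctions and disjunctions. So the AGM condition, (DP1)--(DP4), and all conditions relating $\preceq_\Psi$ to $\preceq_{\Psi\alpha}$ belong to both formats. The requirement of \citet{KP08} that an input is believed after sufficiently many repetitions is a belief postulate. The requirement of \citet{Leh95} that $\Mod{\Psi}\subseteq\alpha$ implies $\Psi\alpha\equiv\Psi$ is a positive state postulate.

\begin{definition}
For a set $\Pi$ of postulates, a \emph{$\Pi$-agent} is a state of an operator satisfying $\Pi$. Let $\Beh(\Pi)$ be the set of behaviours of $\Pi$-agents. The \emph{power} of $\Pi$ is
\[\Pow(\Pi)=\bigcup_{t\in\Beh(\Pi)}\PT^{t}.\]
\end{definition}

Thus power measures the usual inference problem: what does the agent believe after a given sequence of revisions? \citet{SB22} instead load the input word into the initial state and read the output from the ranks. Postulates do not constrain how initial states are assigned to words, and with an unrestricted assignment any two distinct behaviours would decide every language. For this reason, all data here enter as revisions and leave as beliefs.

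\section{The Power of Belief Postulates}

We first show that $\Beh(\Pi)$ is recognised by a tree automaton, and then analyse its loops.

\subsection{Tree Automata}

A \emph{parity tree automaton} has a finite set $Q$ of states with numerical priorities, an initial state, and transitions $(q,M,(q_\alpha)_{\alpha\in I})$. A run assigns states to nodes so that the state and label of each node and the states of its children form a transition. It is accepting if on every infinite path the largest recurring priority is even. Let $L_q$ be the set of trees with an accepting run from $q$. The automaton recognises $L_q$ for its initial state $q$. A tree is \emph{regular} if it has finitely many distinct subtrees, so $t_\Psi$ is regular iff $\Psi$ is finite-state.

\begin{proposition}[\citealp{Rab69,Niw91}; see also \citealp{Tho97}]\label{prop:rabin}
A set of trees is MSO-definable iff it is recognised by a parity tree automaton, and both translations are effective. Every non-empty such set contains a regular tree. It is decidable whether such a set is empty, and whether it is at most countable.
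\end{proposition}

\begin{proposition}\label{prop:regular}
For a finite set $\Pi$ of belief postulates, $\Beh(\Pi)$ is effectively MSO-definable.
\end{proposition}
\begin{proof}
The \emph{type} of a tree is the set of MSO sentences occurring in $\Pi$ that it satisfies. Belief postulates have only unary predicates and no equality. Hence their truth in an operator depends only on the set $S$ of types realised by its states.

Let $X_S$ be the set of trees all of whose subtrees have a type in $S$. This set is MSO-definable. Call $S$ admissible if it makes $\Pi$ true and each type in $S$ is the type of a tree in $X_S$. Admissibility is decidable by Proposition~\ref{prop:rabin}. Every member of $\Beh(\Pi)$ lies in $X_S$ for an admissible $S$. Conversely, let $S$ be admissible and $t\in X_S$. Choose a witness in $X_S$ for each type in $S$. The subtrees of $t$ and of these witnesses form an operator that realises exactly $S$. So $\Beh(\Pi)$ is the union of the sets $X_S$ with $S$ admissible.
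\end{proof}

\subsection{Pumping Machinery}

Fix an automaton recognising a non-empty set $X$. We may assume that every state $q$ is reachable and has $L_q\ne\emptyset$. Fix a regular tree $t_q\in L_q$ for each $q$.

A \emph{step} is a transition $(q,M,(q_\alpha)_\alpha)$ together with a direction $\alpha$. It leads from $q$ to $q_\alpha$, and the states $q_\beta$ with $\beta\ne\alpha$ are its \emph{side states}. A \emph{walk} is a finite sequence of consecutive steps. Reachability refers to possibly empty walks. A \emph{good loop} at $q$ is a non-empty walk from $q$ to $q$ whose largest priority is even.

A walk defines a \emph{context} $C$, a tree with one hole. It has the labels of the transitions along a path, the tree $t_r$ at each side state $r$, and the hole at the end of the path. If the walk leads from $q$ to $p$ and $s\in L_p$, then $C[s]\in L_q$. An infinite concatenation of contexts of good loops at $q$ lies in $L_q$. Both facts remain true if side trees $t_r$ are replaced by other members of $L_r$. Conversely, each infinite path of an accepting run splits into a walk followed by infinitely many good loops at one state: cut it at the sufficiently late visits to a recurring state of largest priority.

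A state $q$ is \emph{rigid} if $L_q=\{t_q\}$, and \emph{flexible} otherwise. Since $s\mapsto C[s]$ is injective, a rigid state reaches only rigid states. Our first tool is an effective form of Niwi\'nski's theorem.

\begin{proposition}\label{prop:sequence}
Suppose $X$ contains a non-regular tree. Then for each $\xi\in\{0,1\}^{\NN}$ there is $t_\xi\in X$ that is computable from $\xi$ and from which $\xi_0\dots\xi_n$ is computable in time polynomial in $n$.
\end{proposition}
\begin{proof}
A node with a non-regular subtree has a child with a non-regular subtree. Take an infinite path of such nodes in an accepting run. Split it into a walk with context $C$ and good loops at a state $q$ with contexts $C_1,C_2,\dots$. We find two contexts $E_0,E_1$ of good loops at $q$, with regular side trees, whose labels differ at a node $e$ that is not at or below either hole.

Suppose one of the loops has a flexible side state $r$. By Proposition~\ref{prop:rabin}, applied to the trees in $L_r$ with a prescribed label at a prescribed node, $L_r$ contains two distinct regular trees. Placing them at this side state gives $E_0$ and $E_1$.

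Otherwise all side states are rigid. Then $C_1C_2\cdots$ is a subtree of the given tree rooted on our path, so it is not regular. The tree $s=C_1C_1\cdots$ is regular. If $C_i[s]=s$ for all $i$, then $s=C_1\cdots C_n[s]$ for all $n$, and so $s=C_1C_2\cdots$, a contradiction. Hence $C_i[s]$ and $s$ differ at some node $e$ for some $i$. Choose $k>|e|$ and put $E_0=C_1^k$ and $E_1=C_iC_1^k$. These differ at $e$, since $E_0[s]=s$ and $E_1[s]=C_i[s]$.

Now $t_\xi=CE_{\xi_0}E_{\xi_1}\cdots$ lies in $X$ and is computable from $\xi$. If $u$ is the root of the block $E_{\xi_j}$, then the label at $ue$ reveals $\xi_j$, and hence the root of the next block. This query has length $O(j+1)$.
\end{proof}

We adapt the notion of an expansive variable of a grammar \citep{GS68}. A state $p$ is \emph{expansive} if it is flexible and some transition from a state reachable from $p$ has two directions whose states both reach $p$. A state is \emph{rich} if it reaches an expansive state. The automaton is \emph{wide} if some good loop has a rich side state. For words $y_0,y_1$ and $\gamma\in\{0,1\}^n$, write $y_\gamma=y_{\gamma_1}\cdots y_{\gamma_n}$.

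\begin{proposition}\label{prop:wide}
If the automaton is wide, there are $u,v,w,y_0,y_1,e\in I^*$ and $M\in I$ with the following property. For every $L\subseteq\{0,1\}^*$, some $t\in X$ is computable from $L$ and satisfies
\begin{equation}\label{eq:code}
\gamma\in L\iff t(u\,v^{|\gamma|}\,w\,y_\gamma\,e)=M\qquad\text{for all }\gamma\in\{0,1\}^*.
\end{equation}
\end{proposition}
\begin{proof}
Take a good loop at $q$ with a side state that reaches an expansive state $p$. Let $v$ be the direction word of the loop, and $u$ that of a walk from the initial state to $q$. Let $w$ follow the loop from $q$, turn off to the side state, and continue along a walk to $p$.

Since $p$ is expansive, there is a context $D$ with regular side trees and two holes $y_0,y_1$ such that $D[s,s']\in L_p$ for all $s,s'\in L_p$. Since $p$ is flexible, there are regular $s_0,s_1\in L_p$ and a node $e$ with $s_0(e)\ne s_1(e)$. Put $M=s_1(e)$.

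Nest $D$ to depth $n$. Fill the hole $y_\gamma$ with $s_1$ if $\gamma\in L$, and with $s_0$ otherwise. This gives a tree $T_n\in L_p$. Now take the context of the walk to $q$, followed by infinitely many copies of the loop. In the copy starting at $uv^n$, replace the chosen side tree by the context of the walk to $p$, filled with $T_n$. The resulting tree lies in $X$, is computable from $L$, and satisfies \eqref{eq:code}.
\end{proof}

\begin{proposition}\label{prop:narrow}
If the automaton is not wide, each accepting run has $O(n^{|Q|+1})$ nodes of depth at most $n$ with a flexible state.
\end{proposition}
\begin{proof}
The set $G$ of nodes with a rich state is closed under prefixes. Suppose infinitely many nodes have two children in $G$. K\"onig's lemma, applied to the prefixes of these nodes, gives an infinite path from which infinitely many nodes of $G$ branch off. One of the good loops on this path then has a rich side state, a contradiction. So $G$ branches finitely often and has $O(n)$ nodes of depth at most $n$.

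Let $q$ be a state that is not rich and reaches $j$ strongly connected components. We show by induction on $j$ that a run from $q$ has $O(n^j)$ flexible nodes up to depth $n$, with a constant depending only on the automaton. If $q$ is rigid, there are none. Otherwise the nodes whose state lies in the component of $q$ form a single path, since a branching would make $q$ expansive. At most $|I|n$ subtrees leave this path up to depth $n$. Their root states are not rich and reach fewer than $j$ components, and for $j=1$ there are none. This proves the bound.

If $G$ is empty, apply the bound to the root. Otherwise apply it to the $O(n)$ subtrees leaving $G$ up to depth $n$.
\end{proof}

\subsection{Trichotomy Theorem}

\begin{theorem}\label{thm:tri}
For every finite satisfiable set $\Pi$ of belief postulates, exactly one of the following holds, and it is decidable which.
\begin{enumerate}
\item[\normalfont(I)] $\Pow(\Pi)=\PT$, and every $\Pi$-agent is finite-state.
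\item[\normalfont(II)] $\Pow(\Pi)=\Ppoly$. There is $k$ such that every $\Pi$-agent $\Psi$ has $m_\Psi(n)=O(n^k)$, and $\Psi w$ is finite-state for all but $O(n^k)$ words $w$ of length at most $n$.
\item[\normalfont(III)] $\Pow(\Pi)=\ALL$. Every language $L$ is decided by some $\Pi$-agent through one fixed encoding of the form \eqref{eq:code}. For some $\Pi$-agent, $m_\Psi$ grows exponentially.
\end{enumerate}
In cases {\normalfont(II)} and {\normalfont(III)}, $\Beh(\Pi)$ contains behaviours of every Turing degree.
\end{theorem}
\begin{proof}
The cases are exclusive because $\PT\subsetneq\Ppoly\subsetneq\ALL$. Take an automaton for $X=\Beh(\Pi)$ by Proposition~\ref{prop:regular}. If all trees in $X$ are regular, each is computed by a finite automaton, and (I) holds. Otherwise Proposition~\ref{prop:sequence} gives behaviours of every Turing degree. It also gives $\Ppoly\subseteq\Pow(\Pi)$, by taking for $\xi$ the concatenation of the advice strings.

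If the automaton is wide, Proposition~\ref{prop:wide} gives the encoding and $\Pow(\Pi)=\ALL$. For $L=\{\gamma\gamma\mid\gamma\in\{0,1\}^*\}$, the $2^n$ nodes $uv^{2n}wy_\gamma$ with $|\gamma|=n$ have depth $O(n)$ and pairwise distinct subtrees. So (III) holds.

If the automaton is not wide, consider an accepting run on $t_\Psi$. A node with a rigid state carries one of the finitely many regular trees $t_q$. So Proposition~\ref{prop:narrow} gives both bounds in (II). The labels and transitions of the $m_\Psi(n)$ classes reached within $n$ steps form polynomial advice for $t_\Psi$. Hence $\PT^{t_\Psi}\subseteq\Ppoly$, and (II) holds.

Case (I) holds iff $X$ is countable, which is decidable. Flexibility of $q$ is decidable, since the pairs of distinct trees in $L_q$ form an MSO-definable set over pairs of labels. To decide wideness, consider for each even $c$ the steps between states of priority at most $c$. Look for a strongly connected component containing a state of priority $c$ and a step with a rich side state.
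\end{proof}

Case (III) gives a behavioural form of the theorem of \citet{SB22}. It holds for many more postulates than (DP1)--(DP4).

\begin{corollary}\label{cor:bullet}
Let $|\Sigma|\ge2$. Every finite set of belief postulates satisfied by $\bullet$ is in case {\normalfont(III)}. In particular, no such set characterises the behaviours of $\bullet$.
\end{corollary}
\begin{proof}
From any $\kappa$, the word $\{\omega_3\}\{\omega_2\}\{\omega_1\}\{\omega_1,\omega_2\}^n$ gives $\omega_1,\omega_2,\omega_3$ the ranks $0,1,n+2$. A further $\{\omega_1,\omega_3\}^j$ ties $\omega_2$ with $\omega_3$ iff $j=n+1$. So different $n$ give inequivalent states, and no state of $\bullet$ is finite-state. This excludes (I) and (II). The last claim follows because all behaviours of $\bullet$ are computable.
\end{proof}

\begin{proposition}
For $|\Sigma|\ge 2$, all three cases occur among extensions of the postulates for DP operators.
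\end{proposition}
\begin{proof}
The postulates for DP operators are in case (III) by Corollary~\ref{cor:bullet}. Call $\Psi$ lexicographic if ${\preceq_{\Psi\alpha}}=\lex(\preceq_\Psi,\alpha)$ for all $\alpha$. Requiring this of every state gives case (I).

For case (II), require that $\Psi\alpha$ is lexicographic whenever $\Psi$ is lexicographic or $\alpha\ne\Mod{\Psi}$. The behaviour of a lexicographic state is then determined by its preorder. The other states reachable from $\Psi$ lie on one path. So $m_\Psi(n)=O(n)$, which excludes (III).

Now take states $\Psi_0,\Psi_1,\dots$ with preorder $\preceq_0$ and $\Psi_i\{\omega_1\}=\Psi_{i+1}$. Let every other input lead to a state of the lexicographic operator. Its preorder is obtained by $\lex$, except for the input $\{\omega_1,\omega_3\}$. For this input, choose freely for each $i$ between keeping $\preceq_0$ and tying $\omega_2$ with $\omega_3$. All choices satisfy the postulates. They give uncountably many behaviours, which excludes (I).
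\end{proof}

\begin{observation}
Finitely many belief postulates can exclude non-computable agents only by excluding all agents other than finite automata.
\end{observation}

\section{The Power of State Postulates}

From now on let $|\Sigma|\ge2$. We show that state postulates can prescribe computational power exactly. The main task is the upper bound: postulates single out no initial state, so we must also control every unintended agent that satisfies them.

\subsection{Systems inside Revision Operators}

Let $D=\{z,\ell,s,p,d,h,o,g,f\}$. A \emph{system} is a non-empty countable set with a predicate $\zero$ and a map $x\mapsto xa$ for each $a\in D$. Put $H_x=\{w\in D^*\mid\zero(xw)\}$, and write $x\approx y$ if $H_x=H_y$. A \emph{rule} is a first-order sentence with atoms $\zero(xu)$ and $xu\approx yv$. Universal and positive rules are defined as for postulates. The power of a set of rules is the union of the classes $\PT^{H_x}$ over all elements $x$ of systems satisfying it.

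\begin{proposition}\label{prop:embed}
For every finite set of rules there is a finite set of state postulates with the same power, all of whose models are DP operators. If the rules are universal or positive, so are the postulates.
\end{proposition}
\begin{proof}
At least eleven inputs are not singletons. Identify $D$ with nine of them. Let $W=\{\omega_N\}\cdots\{\omega_1\}$. On a singleton input, both $\lex$ and $\nat$ move its world to the bottom. So $W$ turns every preorder into $\preceq_0$ under any mixture of the two. Let $\zero(\Psi)$ abbreviate
\[\Mod{\Psi\,W\,\{\omega_1,\omega_3\}\,\{\omega_2,\omega_3\}}=\{\omega_3\},\]
and let $\Psi\sim\Phi$ abbreviate $\Psi W\equiv\Phi W$. Take the AGM condition and:
\begin{description}
\item[\normalfont(T1)] $\preceq_{\Psi\alpha}$ is $\lex(\preceq_\Psi,\alpha)$ if $\zero(\Psi)$, and $\nat(\preceq_\Psi,\alpha)$ otherwise;
\item[\normalfont(T2)] $\Psi W\alpha\sim\Psi\alpha$ for $\alpha\in D$, and $\Psi\alpha\sim\Psi$ for $\alpha\notin D$;
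\item[\normalfont(T3)] the given rules, with $\sim$ in place of $\approx$.
\end{description}
By (T1), every model is a DP operator.

Consider an AGM operator with (T1) and (T2), and view it as a system. We show that $\sim$ and $\approx$ coincide. The relation $\sim$ preserves $\zero$. If $\Psi\sim\Phi$ and $\alpha\in D$, then $\Psi\alpha\sim\Psi W\alpha\equiv\Phi W\alpha\sim\Phi\alpha$. So $\sim$ implies $\approx$. By induction, also $\Psi w\sim\Psi\bar w$, where $\bar w$ is $w$ without its letters outside $D$. With (T1), it follows that $t_\Psi$ is computable in polynomial time from $\preceq_\Psi$ and $H_\Psi$. If $\Psi\approx\Phi$, then $\Psi W$ and $\Phi W$ both have preorder $\preceq_0$, and $H_{\Psi W}=H_\Psi=H_\Phi=H_{\Phi W}$. Hence $\Psi\sim\Phi$.

So (T3) says that the system satisfies the rules. Also $\PT^{t_\Psi}=\PT^{H_\Psi}$, since $H_\Psi$ can be read from $t_\Psi$. Thus the power of the postulates is contained in that of the rules.

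Conversely, take a system satisfying the rules. Form the operator whose states are the pairs $(\preceq,x)$ of a total preorder and an element, with model set $\min(\Omega,\preceq)$. An input $\alpha$ changes $\preceq$ by $\lex$ if $\zero(x)$ and by $\nat$ otherwise. It changes $x$ to $x\alpha$ if $\alpha\in D$, and leaves $x$ unchanged otherwise. Evaluating the defining test shows that $\zero((\preceq,x))$ iff $\zero(x)$. So the AGM condition, (T1) and (T2) hold. The projection onto $x$ is surjective and preserves the truth values of all atoms of rules. Hence (T3) holds, and $H_{(\preceq,x)}=H_x$. This gives the other inclusion.
\end{proof}

\subsection{Register Machinery}

We use machines with five registers, an oracle $A\subseteq\NN$, and control states $2,\dots,m$. The initial control state $q_0$ is never re-entered. Some control states are designated as \emph{signalling}. In control state $q$, with $Z$ the set of registers that are zero, the instruction $\delta(q,Z)$ is either undefined, so that the machine \emph{crashes}, or a tuple $(q',w_1,\dots,w_5)$. Here $q'$ is the next control state. The word $w_i\in\{\varepsilon,s,p,o\}$ changes the value $n$ of register $i$ to $n$, $n+1$, $\max(n-1,0)$ or $n+A(n)$, respectively, where $A(n)\in\{0,1\}$ indicates whether $n\in A$.

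These machines simulate all oracle machines on two arguments. Two registers hold the arguments, and two simulate any number of work registers \citep{Min67}. The fifth serves for queries: load $n$, apply $o$, subtract $n$, and test for zero.

\begin{proposition}\label{prop:machine}
Let $\CC$ be a non-empty class that is {\normalfont(a)} $\Pi^0_1$, {\normalfont(b)} $\Pi^0_2$ or {\normalfont(c)} $\Sigma^1_1$. Then $\PT^{\CC}$ is the power of a finite set of rules, which are positive in case {\normalfont(a)} and universal in case {\normalfont(b)}.
\end{proposition}
\begin{proof}
\emph{The machine.} In case (a), started with all registers zero, it crashes iff $A\notin\CC$. In case (b), started in the same way, it searches for $i=0,1,\dots$ in turn for some $j$ with $R^A(i,j)$, and signals once after each success. So it never crashes, and it signals infinitely often iff $A\in\CC$. In case (c), started with $n,n'$ in its first two registers, it clears the others and crashes iff $R^A(n,n')$ fails. In cases (a) and (c), all control states are signalling.

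\emph{The rules.} Say that $x$ has \emph{label} $j$ if $j$ is the least $i$ with $\zero(x\ell p^i)$. For fixed $j$, this is a quantifier-free condition without $\approx$. Elements with label $0$ are \emph{numbers}, those with label $1$ are \emph{timers}, and those with a label in $\{2,\dots,m\}$ are \emph{configurations}. On numbers, the letters $s,p,d,h,o$ will mean successor, predecessor, doubling, halving and the oracle operation. On configurations, we call the same five letters $r_1,\dots,r_5$. They will lead to the register contents. For all $x$ we require:
\begin{description}
\item[\normalfont(S1)] $x$ has a label $j\le m$, and $x\ell\approx xzs^j$. Also $\zero(xz)$, and $xaz\approx xz$ for all $a\in D$. If $\zero(x)$, then $x$ is a number and $x\approx xz$.
\item[\normalfont(S2)] If $x$ is a number, so are $xs,xp,xd,xh,xo$. Moreover $\neg\zero(xs)$, $xf\approx xz$, and
\[xsp\approx x,\qquad xsd\approx xdss,\qquad xssh\approx xhs,\qquad (xo\approx x\ \text{ or }\ xo\approx xs).\]
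If in addition $\zero(x)$, then $xp\approx xd\approx xh\approx xsh\approx x$. If instead $\neg\zero(x)$, then $xps\approx x$.
\item[\normalfont(S3)] If $x$ is a configuration with label $q$, then all $xr_i$ are numbers, and $\delta(q,Z)=(q',w_1,\dots,w_5)$ is defined for $Z=\{i\mid\zero(xr_i)\}$. The element $xg$ has label $q'$, and $xgr_i\approx xr_iw_i$ for all $i$. If $q$ is signalling, then $xf\approx xz$. Otherwise $xf$ is a timer and $xfg\approx xgf$.
\item[\normalfont(S4)] If $x$ is a timer, then $xg$ is a timer or $xg\approx xz$. Also $xa\approx xz$ for $a\notin\{g,\ell\}$.
\end{description}
The remaining rules depend on the case.
\begin{description}
\item[\normalfont(a)] If $x$ is a number, then $xg$ has label $q_0$ and $xgr_i\approx xz$ for all $i$.
\item[\normalfont(b)] The rule of case (a) holds, and $xg\not\approx x$ for every timer $x$.
\item[\normalfont(c)] If $x$ is a number, then $xg\approx xz$ and $xs\not\approx x$. If $\zero(x)$, some $y$ with label $q_0$ has $yr_1\approx x$. If $x$ has label $q_0$, some $y$ with label $q_0$ has $yr_1\approx xr_2$.
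\end{description}
These rules have the required syntactic form.

\emph{The structure of an arbitrary model.} Since $\approx$ is a congruence, we may identify equivalent elements. Fix $\rho$ with $\zero(\rho)$ and consider its \emph{component} $\{x\mid xz=\rho\}$. By (S1), every element lies in a component, the component is closed under all letters, and $\rho$ is its only zero element.

The \emph{value} of a number $x$ is the least $n$ with $xp^n=\rho$, or $\infty$ if there is none. By (S2) and induction, $\rho s^n$ is the unique number of value $n$ in the component, and
\[\rho s^nd=\rho s^{2n},\qquad \rho s^nh=\rho s^{\lfloor n/2\rfloor},\qquad \rho s^no=\rho s^{n+A(n)},\]
where we define $A=\{n\mid\rho s^no=\rho s^{n+1}\}$. If $x$ has value $\infty$, so do $xs$, $xp$ and $xo$. For every $n$ we can then write $x=ys^{2n}$ with $y=xp^{2n}$. This gives $xd=yds^{4n}$ and $xh=yhs^n$, so $xd$ and $xh$ have value $\infty$ as well.

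The \emph{length} of a timer $x$ is the least $j$ with $xg^j=\rho$, or $\infty$. The \emph{description} of an element is its label together with its value, its length, or the values of its five registers. By (S3), the elements $x,xg,xg^2,\dots$ starting from a configuration follow the run of the machine with oracle $A$, and this run does not crash. A register with value $\infty$ keeps this value. Moreover, $xfg^j=xg^jf$ as long as none of $x,\dots,xg^{j-1}$ is signalling. So if $x$ is not signalling, the length of $xf$ is the number of steps until the next signal.

Together with the explicit rules for the other letters, this shows that $A$ and the description of $x$ determine the description of $xa$ for each $a\in D$. The description also determines whether $\zero(x)$ holds. Therefore
\begin{equation}\label{eq:desc}
\text{elements of one component with the same description are equal.}
\end{equation}

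\emph{The oracle $A$ lies in $\CC$.} In case (a), the run from $\rho g$ does not crash. In case (b), finitely many signals in this run would give a timer $x$ of length $\infty$. Then $xg=x$ by \eqref{eq:desc}, which is forbidden. In case (c), a number $x$ of value $\infty$ would satisfy $xs=x$ by \eqref{eq:desc}, so all values are finite. The two existential rules then give a sequence $0=n_0,n_1,\dots$ and, for each $i$, a configuration $y$ with label $q_0$ whose first two registers hold $n_i,n_{i+1}$. Each lies in our component, because $yz=yr_1z$. None of their runs crashes, so $R^A(n_i,n_{i+1})$ holds for all $i$.

\emph{Upper bound.} Fix $x$ in the component. To decide whether $w\in H_x$, update the description along $w$, writing values in binary or as $\infty$. The initial description is a constant. Each letter increases the largest bit length by at most a constant and needs at most five queries to $A$. We do not compute the length of a timer $yf$ entered from a configuration $y$. Instead we keep the description of $y$, advance it by one step for each following letter $g$, and pass to $\rho$ when it signals. By (S1) and (S4), the effect of any other letter on a timer does not depend on its length. Hence $H_x\in\PT^A$, and the power is contained in $\PT^{\CC}$.

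\emph{Lower bound.} Let $A\in\CC$. Take as elements all numbers $n\in\NN$, timers of all finite positive lengths, and the configurations on certain runs with oracle $A$. In cases (a) and (b), use the run from $q_0$ with all registers zero. In case (c), choose a witnessing sequence and use the runs from $q_0$ with registers $(n_i,n_{i+1},0,0,0)$. Let the letters act as on descriptions, and let $\zero$ hold only of the number $0$. This is well defined, since these runs do not crash and signal infinitely often. All required equivalences hold as equalities. The required inequivalences hold because powers of $p$ separate distinct numbers and powers of $g$ separate a timer from its successor. The existential rules hold because $q_0$ is never re-entered.

It remains to decide $n\in A$ from $H_0$ in time polynomial in $\log n$. A word over $\{s,d\}$ of logarithmic length leads from $0$ to $n$. Then $o$ leads to $v=n+A(n)$, and we must test whether $v\ge k$ for $k=n+1$. For even $k$, apply $h$ and replace $k$ by $k/2$. For odd $k>1$, apply $p$ and replace $k$ by $k-1$. Both steps preserve the answer. After logarithmically many steps $k=1$, and $\zero$ gives the answer. So $\PT^A\subseteq\PT^{H_0}$.
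\end{proof}

\subsection{Characterisation Theorem}

\begin{theorem}\label{thm:spec}
Let $|\Sigma|\ge2$. The powers of finite satisfiable sets of
{\normalfont(a)} positive, {\normalfont(b)} universal, {\normalfont(c)} arbitrary
state postulates are exactly the classes $\PT^{\CC}$ where $\CC$ is non-empty and
{\normalfont(a)} $\Pi^0_1$, {\normalfont(b)} $\Pi^0_2$, {\normalfont(c)} $\Sigma^1_1$,
respectively. Each is attained by postulates of the respective kind whose models are all DP operators.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:embed} and~\ref{prop:machine} show that these classes are attained. For the converse, code behaviours as subsets of $\NN$ in the standard way, which is polynomial-time in both directions, and take $\CC=\Beh(\Pi)$.

Let $\Pi$ be universal. Then $t\in\Beh(\Pi)$ iff $\Pi$ holds in the operator with states $w\in I^*$, model sets $t(w)$, and revision by concatenation. Indeed, if $t=t_\Psi$, the map $w\mapsto\Psi w$ preserves the truth values of all atoms, so universal sentences transfer. In this operator, an atom about model sets is decidable from $t$, and an equivalence is a $\Pi^0_1$ condition on $t$. So $\Beh(\Pi)$ is $\Pi^0_2$, and it is $\Pi^0_1$ if $\Pi$ is positive.

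For arbitrary $\Pi$, we have $t\in\Beh(\Pi)$ iff there is an operator on a subset of $\NN$ that satisfies $\Pi$ and has a state with behaviour $t$. This is an existential second-order quantifier followed by an arithmetical condition, so $\Beh(\Pi)$ is $\Sigma^1_1$.
\end{proof}

In particular, postulates can make revision Turing complete and no stronger. This requires a negated equivalence.

\begin{corollary}\label{cor:rec}
Let $|\Sigma|\ge2$, and consider finite sets of state postulates.
\begin{enumerate}
\item Each of $\PT^{\mathsf{NP}}$, $\mathsf{PSPACE}$ and $\mathsf{EXP}$ is the power of a positive set whose models are DP operators.
\item $\REC$ is the power of a universal set whose models are DP operators.
\item A positive set whose power contains $\REC$ has power $\ALL$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) Each class is $\PT^A$ for a decidable $A$, and $\{A\}$ is $\Pi^0_1$.

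(2) Let $\varphi_e$ be the $e$-th partial computable function. Let $A\in\CC$ iff $A$ has exactly one even element $2e$ and, for all $n$, $\varphi_e(n)$ halts with output $A(2n+1)$. This class is $\Pi^0_2$. Its members are decidable, and every decidable set is the odd part of a member. So $\PT^{\CC}=\REC$.

(3) We use an effective Baire category argument. Let the power be $\PT^{\CC}\neq\ALL$, where $\CC$ is $\Pi^0_1$. Enumerate the polynomially clocked oracle machines, and identify languages with binary sequences. Let $K_e$ be the set of languages decided by the $e$-th machine with an oracle from $\CC$. It is a continuous image of a compact set, so it is closed. By compactness, it is semi-decidable from $e$ and a finite sequence $\sigma$ that no member of $K_e$ extends $\sigma$.

Since $\PT^{\CC}\ne\ALL$ is closed under finite changes, $K_e$ does not contain all extensions of any $\sigma$. As $K_e$ is closed, every $\sigma$ has a proper finite extension that no member of $K_e$ extends, and we can find one by search. Doing this for $e=0,1,\dots$ in turn produces a decidable language outside $\PT^{\CC}$.
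\end{proof}

\subsection{The Operator of Darwiche and Pearl}

The postulates constructed above are artificial. We now show that state postulates also overcome the obstacle in Corollary~\ref{cor:bullet}. As in \citet{HS08}, rank differences are measured by iterated changes.

For distinct worlds $\mu,\nu$, let $K$ be the input $\{\mu,\nu\}$ followed by the singletons of all other worlds in order of index. Let $\bar\nu=\Omega\setminus\{\nu\}$ and $U_{\mu\nu}=\bar\nu K$. Under $\bullet$, the word $K$ preserves $\kappa(\nu)-\kappa(\mu)$, and its result depends on nothing else. Applied after $K$, the word $U_{\mu\nu}$ raises this difference by one. Consider the following universal state postulates, for all $\alpha$ and $\mu\ne\nu$:
\begin{description}
\item[\normalfont(B1)] $\Psi KU_{\mu\nu}U_{\nu\mu}\equiv\Psi K$ and $\Psi KU_{\mu\nu}\not\equiv\Psi K$;
\item[\normalfont(B2)] $\mu\preceq_\Psi\nu$ iff $\mu\preceq_{\Psi K}\nu$ iff $\mu\prec_{\Psi KU_{\mu\nu}}\nu$;
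\item[\normalfont(B3)] if $\alpha$ contains both or neither of $\mu,\nu$, then $\Psi\alpha K\equiv\Psi K$;
\item[\normalfont(B4)] if $\alpha\cap\Mod{\Psi}\ne\emptyset$, $\mu\in\alpha$ and $\nu\notin\alpha$, then $\Psi\alpha K\equiv\Psi KU_{\mu\nu}$;
\item[\normalfont(B5)] if $\alpha\cap\Mod{\Psi}=\emptyset$, $\mu\in\Mod{\Psi\alpha}$ and $\nu\in\Mod{\Psi}$, then $\mu,\nu$ are tied in $\Psi\alpha KU_{\nu\mu}$.
\end{description}

\begin{theorem}\label{thm:bullet}
Let $|\Sigma|\ge2$. An AGM operator satisfies {\normalfont(B1)--(B5)} iff there is an assignment $\Psi\mapsto\kappa_\Psi$ of ranking functions with $\Mod{\Psi}=\Mod{\kappa_\Psi}$ and $\kappa_{\Psi\alpha}=\kappa_\Psi\bullet\alpha$. Together with the AGM condition, these postulates have power $\PT$.
\end{theorem}
\begin{proof}
\emph{The ``if'' direction.} The postulates follow from the definition of $\bullet$ and the stated effects of $K$ and $U_{\mu\nu}$. For the inequivalence in (B1), a suitable power of $U_{\mu\nu}$ or $U_{\nu\mu}$ ties $\mu,\nu$ in one state but not in the other. Ranks grow by at most one per input, so all behaviours of $\bullet$ are computable in polynomial time.

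\emph{The ``only if'' direction.} By (B1), $U_{\mu\nu}$ permutes the equivalence classes of states of the form $\Phi K$, with inverse $U_{\nu\mu}$. Consider $\Psi KU_{\mu\nu}^j$ for $j\in\mathbb Z$. By (B2), either one of $\mu,\nu$ is strictly below the other for all $j$, or there is exactly one tie, with $\nu\prec\mu$ before it and $\mu\prec\nu$ after it. Put $\Delta_\Psi(\mu,\nu)=k$ if the tie is at $j=-k$. Without a tie, put $+\infty$ if $\mu$ is always lower and $-\infty$ otherwise. Put $\Delta_\Psi(\mu,\mu)=0$.

Then $\Delta_\Psi(\nu,\mu)=-\Delta_\Psi(\mu,\nu)$, and $\Delta_\Psi(\mu,\nu)\ge0$ iff $\mu\preceq_\Psi\nu$. Under the hypotheses of (B3), (B4) and (B5), the value $\Delta_{\Psi\alpha}(\mu,\nu)$ is $\Delta_\Psi(\mu,\nu)$, $\Delta_\Psi(\mu,\nu)+1$ and $1$, respectively. We claim that
\begin{equation}\label{eq:add}
\Delta_\Psi(\mu,\xi)=\Delta_\Psi(\mu,\nu)+\Delta_\Psi(\nu,\xi)\quad\text{if one summand is finite.}
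\end{equation}
By antisymmetry, we may assume that the three worlds are distinct and the first summand is finite. Revise by the singleton of a fourth world, which changes none of the three differences. That world stays minimal under the inputs $\bar\mu,\bar\nu,\bar\xi$. By (B3) and (B4), these inputs change the differences as if one were added to the rank of $\mu$, $\nu$ or $\xi$. This does not affect the truth of \eqref{eq:add}, so we may assume that $\mu$ and $\nu$ are tied. Now raise $\xi$, or raise $\mu$ and $\nu$ equally. Transitivity of the resulting preorders shows that $\Delta(\mu,\xi)+k$ and $\Delta(\nu,\xi)+k$ have the same sign for every $k\in\mathbb Z$. Hence the two differences are equal, proving \eqref{eq:add}.

Define $\kappa_\Psi(\omega)=\Delta_\Psi(\mu,\omega)\in\NN\cup\{\infty\}$ for any $\mu\in\Mod{\Psi}$. By \eqref{eq:add}, the choice of $\mu$ is irrelevant. The zeros of $\kappa_\Psi$ form $\Mod{\Psi}$. Moreover,
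\begin{equation}\label{eq:upd}
\kappa_{\Psi\alpha}(\omega)=
\begin{cases}
\kappa_\Psi(\omega)+1&\text{if }\omega\notin\alpha,\\
\kappa_\Psi(\omega)-\kappa_\Psi(\alpha)&\text{if }\omega\in\alpha\text{ and }\kappa_\Psi(\alpha)<\infty,\\
0&\text{if }\alpha=\{\omega\}.
\end{cases}
\end{equation}
The last line follows from the AGM condition. If $\alpha$ meets $\Mod{\Psi}$, the other two follow from (B3) and (B4), with $\mu$ in the intersection. Otherwise take $\mu\in\Mod{\Psi\alpha}$ and $\nu\in\Mod{\Psi}$. For $\omega\notin\alpha$, we get $\Delta_{\Psi\alpha}(\mu,\omega)=1+\Delta_\Psi(\nu,\omega)$ from \eqref{eq:add}, (B5) and (B3). For $\omega\in\alpha$, we get $\Delta_{\Psi\alpha}(\mu,\omega)=\Delta_\Psi(\mu,\omega)$ from (B3). Since $\mu$ is minimal in $\alpha$, \eqref{eq:add} then gives the second line.

It remains to exclude infinite ranks. If $\kappa_\Psi$ has at most one infinite value, then \eqref{eq:upd} determines $\kappa_{\Psi\alpha}$, which again has at most one. Such a function therefore determines the behaviour of its state. Suppose $\Delta_\Psi(\mu,\nu)=+\infty$. Both $\Psi K$ and $\Psi KU_{\mu\nu}$ have the form $\Phi K$ with $\Delta_\Phi(\mu,\nu)=+\infty$. In $\Phi\{\mu,\nu\}$, the world $\mu$ has rank $0$ and $\nu$ has rank $\infty$. By \eqref{eq:upd}, the singletons of $K$ then give all worlds except $\nu$ finite ranks that do not depend on $\Phi$. Hence $\Psi K\equiv\Psi KU_{\mu\nu}$, contradicting (B1). So all ranks are finite, and \eqref{eq:upd} says that $\kappa_{\Psi\alpha}=\kappa_\Psi\bullet\alpha$.
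\end{proof}

\section{Conclusion}

Over a fixed finite signature, the format of iteration postulates decides how far they can limit computation. Finitely many belief postulates either confine every agent to a finite automaton or admit agents of every Turing degree, and their power is $\PT$, $\Ppoly$ or $\ALL$. With two or more variables, finitely many state postulates can prescribe any power $\PT^{\CC}$ with $\CC$ a non-empty $\Sigma^1_1$ class, and satisfiable sets have no other powers. They can also characterise Darwiche and Pearl's operator.

The postulates in Theorems~\ref{thm:spec} and~\ref{thm:bullet} depend on the signature. We leave open which powers can be prescribed by a single finite list of schemata that is satisfiable over every finite signature.

\end{document}
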